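# Characterization of the $p$-Generalized Normal Distribution by Two Independent Linear Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L_p$-spherically symmetric random vector with independent coordinates is known to be $p$-generalized normal. We replace the coordinates by two arbitrary nonzero linear forms and determine all solutions, for every $0<p\le\infty$ and every dimension $n\ge2$, without assuming a density or any moment. For $p\notin\{1,\infty\}$, the only solutions besides the point mass at zero are the $p$-generalized normal distributions. For $p=1$ and for $p=\infty$ there is, up to scale, exactly one further distribution in each dimension, and we find it explicitly.

*Key words:* characterization, generalized normal distribution, $L_p$-spherically symmetric distributions, independent linear forms, Darmois–Skitovich theorem

## 1 Introduction

By a theorem of Kac, a spherically symmetric random vector with independent coordinates is Gaussian [Kac(1939)]. Since spherical symmetry prefers no basis, the coordinates in this statement can be replaced by any two nonzero linear forms. This argument is not available for the $L_p$-spherically symmetric distributions [Osiewalski and Steel(1993), Gupta and Song(1997)], because for $p\ne2$ the $L_p$-sphere has only finitely many linear symmetries.

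To define these distributions, let $G\in\mathbb R^n$ have independent coordinates with density proportional to $e^{-|x|^p/p}$, or uniform on $[-1,1]$ if $p=\infty$. The laws of $cG$, $c>0$, are the *$p$-generalized normal distributions* [Goodman and Kotz(1973)]. The variables $S=\|G\|_p$ and $U=G/S$ are independent, and the law of $U$ is called the uniform distribution on the $L_p$-sphere. A vector $X$ is *$L_p$-spherically symmetric* if it is distributed as $RU$, with $R\ge0$ independent of $U$.

Sinz, Gerwinn and Bethge showed that a factorial $L_p$-spherically symmetric density is $p$-generalized normal, provided that it is $C^1$ and bounded together with its first derivatives [Sinz et al.(2009)]. The regularity can be removed by applying Lukacs' characterization of the gamma law [Lukacs(1955)] to $|X_1|^p$ and $|X_2|^p$. Other contours have been treated as well. The $L_p$-nested case is in [Sinz and Bethge(2010)]. Following [Mosimann(1970)], James determined the continuous size variables that can be independent of the shape of a vector of independent positive variables with piecewise continuous densities [James(1979)].

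In all these results, the independent variables form a vector whose size is independent of its direction. Two general linear forms of $X$ need not have this property when $n\ge3$. The Darmois–Skitovich theorem [Darmois(1953), Skitovich(1954)] does treat two general forms, but it assumes from the start that the coordinates are independent.

Here we find all $L_p$-spherically symmetric distributions that have two independent nonzero linear forms, together with the forms. For $p\notin\{1,\infty\}$, one such pair already characterizes the $p$-generalized normal. The two remaining exponents have exceptions. For example, if $X\in\mathbb R^4$ has density proportional to $(1-\|x\|_1^2)_+$, then
$$X_1+X_2+X_3+X_4\qquad\text{and}\qquad X_1+X_2-X_3-X_4$$
are independent. In the plane the exceptions come from the familiar fact that the $L_1$-ball is a rotated square. To our knowledge, the classification and the exceptions in general dimension are new.

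## 2 Characterization

For $a,b\in\mathbb R^n$ let $A$ be the $2\times n$ matrix with rows $a,b$ and columns $v_i=(a_i,b_i)$. We call the pair $(a,b)$ *disjoint* if $a_ib_i=0$ for all $i$. We call it *balanced of order $k\geq1$* if, after multiplying $a$ and $b$ by nonzero constants, $k$ columns equal $\pm(1,1)$, another $k$ columns equal $\pm(1,-1)$, and all others vanish.

**Theorem 1** *Let $n\ge2$ and $0<p\le\infty$. Let $X\in\mathbb R^n$ be $L_p$-spherically symmetric and not almost surely zero, and let $a,b\in\mathbb R^n\setminus\{0\}$. Then $a\cdot X$ and $b\cdot X$ are independent if and only if one of the following holds for some $c>0$:*

*(i) $X\overset d=cG$, and the pair $(a,b)$ is disjoint if $p\ne2$, or orthogonal if $p=2$.*

*(ii) $p=1$, the pair is balanced of order $k=\lfloor n/2\rfloor$, and $X\overset d=c\sqrt B\,U$, where $B\sim\mathrm{Beta}(n-k,\,3k-n)$ is independent of $U$. For $n=3$ this is to be read as $B=1$.*

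*(iii) $p=\infty$, the pair is balanced of order $1$, and $X\overset d=cTG$, where $T$ is independent of $G$ and has density $\frac12t^2e^{-t}$ on $(0,\infty)$.*

**PROOF.** In Steps 1–7 we assume independence and determine the pair $(a,b)$. Step 8 proves sufficiency, and Step 9 determines the radial distribution. Throughout, $X=RU$ with $R$ independent of $G$, and
$$Y=AX,\qquad Z=AG,\qquad u=s+t,\qquad \sigma=s/u,\qquad\tau=t/u.$$
We write $y_+^s$ for $y^s$ if $y>0$ and for $0$ otherwise. The hypothesis is not affected by multiplying $a$ or $b$ by a nonzero constant, or by changing the sign of a column.

**Step 1: Elimination of the radial distribution.** The independent events $\{Y_1=0\}$ and $\{Y_2=0\}$ both coincide almost surely with $\{R=0\}$. Hence $P(R=0)$ equals its own square, and so $R>0$ almost surely.

The moment $ES^u$ equals $p^{u/p}\Gamma(\frac{n+u}p)/\Gamma(\frac np)$, or $n/(n+u)$ if $p=\infty$. It has no zeros on the imaginary axis, so $\chi(u)=ER^u/ES^u$ is continuous there, with $\chi(0)=1$. Put
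$$M_\pm(s,t)=E\big[(Z_1)_+^s(\pm Z_2)_+^t\big].$$
Each $Z_i$ has a bounded density and moments of all orders. By the Cauchy–Schwarz inequality, $M_\pm$ is therefore holomorphic for $\operatorname{Re}s,\operatorname{Re}t>-\frac12$. Since $Y_1$ and $Y_2$ are independent and symmetric,
$$\chi(s+t)\,M_\pm(s,t)=\tfrac14\,E|Y_1|^s\,E|Y_2|^t\qquad(s,t\in i\mathbb R).\tag{1}$$

Thus $M_+=M_-$ for small imaginary $s,t$, and then everywhere by the identity theorem. Denote this function by $M$. By uniqueness of the Fourier transform and central symmetry, the laws of $Z$ and of $AU$ are *unconditional*, that is, invariant under a sign change of either coordinate. In particular $EZ_1Z_2=0$. So $a\cdot b=0$ and $A$ has rank two. For $p=2$ this is all we need to know about $(a,b)$.

Every function of the form $F(s,t)=\varphi(s)\psi(t)\vartheta(s+t)$ satisfies
$$\begin{aligned}&F(s+h,t)\,F(s+2h,t+h)\,F(s,t+2h)\\&\qquad=F(s,t+h)\,F(s+h,t+2h)\,F(s+2h,t).\end{aligned}\tag{2}$$
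This is a multiplicative version of the finite-difference elimination used for the Darmois–Skitovich theorem [Kagan et al.(1973)]. By (1), $M$ satisfies (2) for small imaginary $s,t,h$. By the identity theorem, *$M$ satisfies (2) for all real $s,t,h\ge0$.* This statement no longer involves $R$.

**Step 2: Consequences of (2).** Let $\mathcal H$ be the class of positive functions on $(0,\infty)^2$ that satisfy (2) for all $s,t,h>0$. It is closed under products, real powers, dilations of the argument and positive pointwise limits. Hence, if $\Lambda_N\in\mathcal H$, the following implications hold for pointwise asymptotics as $N\to\infty$:
$$M(Ns,Nt)=\Lambda_N\cdot(F+o(1)),\quad F>0\quad\Longrightarrow\quad F\in\mathcal H,\tag{3}$$
$$M(Ns,Nt)=\Lambda_N\cdot(1+\delta_Nf+o(\delta_N)),\quad \delta_N\downarrow0\quad\Longrightarrow\quad e^f\in\mathcal H.\tag{4}$$
If $f$ is continuous, the expansion in (4) is needed only outside finitely many rays, since (2) then extends by continuity.

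Let $f$ be continuous with $e^f\in\mathcal H$. Then (2) reads $\Delta_1\Delta_2(\Delta_1-\Delta_2)f=0$, where $\Delta_1,\Delta_2$ are the forward differences of step $h$ in $s$ and $t$. Dividing by $h^3$ and letting $h\to0$ gives
$$\mathcal Df:=\partial_s\partial_t(\partial_s-\partial_t)f=0\tag{5}$$
in the sense of distributions.

Suppose in addition that $f$ is homogeneous of degree $d$. Then $w=f_{st}$ satisfies $w_s=w_t$ and $sw_s+tw_t=(d-2)w$. So $u^{2-d}w$ has zero gradient and is constant.

If $d=0$, write $w=\gamma/u^2$. Then $f+\gamma\log u=f_1(s)+f_2(t)$ and $sf_1'(s)+tf_2'(t)=\gamma$. Both terms of the last sum are constant, so that
$$e^f=C\sigma^\alpha\tau^\beta.\tag{6}$$
If $d=1$, write $w=-\kappa/u$. Euler's relation gives $f_{ss}=\kappa t/(su)$ and $f_{tt}=\kappa s/(tu)$, so that
$$f=\kappa\,(s\log\sigma+t\log\tau)+\alpha s+\beta t.\tag{7}$$

**Step 3: The image of the unit ball.** Let $K=\{Ax:\|x\|_p\le1\}$. This set is compact, star-shaped, unconditional by Step 1, and the closure of its interior. Since $U$ has full support on the sphere,
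$$L(s,t):=\max_{y\in K}\,(y_1)_+^s(y_2)_+^t=\lim_{N\to\infty}\left(\frac{M(Ns,Nt)}{ES^{Nu}}\right)^{1/N}.$$
Thus $L\in\mathcal H$. The function $\log L$ is convex and homogeneous of degree one, so it has the form (7) with $\kappa\ge0$. We rescale $a$ and $b$ so that $\alpha=\beta=0$.

Every maximizer $y$ gives a subgradient $(\log y_1,\log y_2)$ of $\log L$. The only maximizer is therefore $y=(\sigma^\kappa,\tau^\kappa)$. This leaves two possibilities.

* If $\kappa=0$, then $L\equiv1$ and $(\pm1,\pm1)\in K\subset[-1,1]^2$.
* If $\kappa>0$, then $K=\{y:\|y\|_r\le1\}$ with $r=1/\kappa$. Indeed, $K$ contains every point $(\sigma^\kappa,\tau^\kappa)$, and by maximality it contains no larger multiple of it.

In particular, if $K$ is a convex polygon, it is the *square* $[-1,1]^2$ or the *diamond* $\{\|y\|_1\le1\}$.

Zero columns affect neither $M$ nor $K$, and we delete them in Steps 4–7. For $p<\infty$, rescaling by $N^{1/p}$ gives
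$$\begin{gathered}M(Ns,Nt)=c_NN^{Nu/p}\int_{a\cdot x>0,\ b\cdot x>0}e^{N\Phi(x)}\,dx,\\ \Phi(x)=s\log(a\cdot x)+t\log(b\cdot x)-\|x\|_p^p/p,\end{gathered}\tag{8}$$
where $c_N$ denotes a constant not depending on $s,t$. The function $e^\Phi$ is integrable, and $\Phi$ has compact superlevel sets. Maximizing first along rays shows that the maximizers of $\Phi$ are exactly the points
$$x^*=u^{1/p}\omega,\qquad\|\omega\|_p=1,\qquad A\omega=(\sigma^\kappa,\tau^\kappa).\tag{9}$$

**Step 4: For $1<p<\infty$, $p\ne2$, the pair is disjoint.** Here $\Phi$ is strictly concave, so $x^*$ is unique. Put $q=p/(p-1)$, $y=Ax^*$ and
$$\xi=(s/y_1,\,t/y_2)=u^{\kappa-1/p}\,(s^{1-\kappa},t^{1-\kappa}).\tag{10}$$
The condition $\nabla\Phi(x^*)=0$ says that $x_i^*=|v_i\cdot\xi|^{q-1}\operatorname{sgn}(v_i\cdot\xi)$. Hence $y$ is a function of $\xi$, and so is $(s,t)=(\xi_1y_1,\xi_2y_2)$. The map (10) is therefore injective, which forces $\kappa\ne1$. Consequently $\xi_1/\xi_2$ takes each positive value on exactly one ray. The continuous function
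$$\Pi(s,t)=\prod_i|v_i\cdot\xi|$$
thus vanishes on one ray for each $i$ with $a_ib_i<0$, and nowhere else.

Off these rays, $\Phi$ is smooth near $x^*$ and its negative Hessian there is $H+A^\top DA$, where
$$H=\operatorname{diag}\big((p-1)|v_i\cdot\xi|^{2-q}\big),\qquad D=\operatorname{diag}(\xi_1/y_1,\,\xi_2/y_2).$$
The matrix $J=AH^{-1}A^\top$ equals $\partial y/\partial\xi$, and
$$\det(H+A^\top DA)=\det H\cdot\det(I+DJ).$$
Differentiating $(s,t)=(\xi_1y_1,\xi_2y_2)$ shows that $I+DJ$ is similar to the Jacobian $\partial(\log s,\log t)/\partial(\log\xi_1,\log\xi_2)$. By (10), the inverse of this Jacobian is $(1-\kappa)I+(\kappa-\frac1p)(1,1)^\top(\sigma,\tau)$. Its determinant is the constant $(1-\kappa)(1-\frac1p)$.

Laplace's method applied to (8) now gives, off the rays,
$$M(Ns,Nt)=c_N\,(Nu/e)^{Nu/p}L(s,t)^N\,\big(\Pi(s,t)^{(q-2)/2}+o(1)\big).$$
The prefactor lies in $\mathcal H$ and $q\neq2$. So $\Pi$ satisfies (2) whenever the six points avoid the rays, and by continuity it always does.

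Suppose that $\Pi$ vanishes on a ray. Fix the point $(s+2h,t)$ on that ray and take $h$ small. The other five points in (2) have slightly larger slope, so $\Pi$ does not vanish at them. Then exactly one side of (2) is zero, a contradiction. Hence no product $a_ib_i$ is negative. Replacing $b$ by $-b$ shows that none is positive.

**Step 5: For $0<p<1$ the pair is disjoint.**

*The maximizers.* Suppose first that $\kappa=0$. All $|a_i|\le1$, so (9) gives $1\le\|\omega\|_1\le\|\omega\|_p=1$. Thus $\omega$ has a single nonzero entry, and the corresponding column is $\pm(1,1)$.

Suppose now that $\kappa>0$. All columns satisfy $\|v_i\|_r\le1$, so $|a_i|=1$ implies $b_i=0$. Also $\max_i|a_i|=\max_Ky_1=1$. Hence $(1,0)$ is a column up to sign, and so is $(0,1)$. Therefore $K$ contains the planar $L_p$-ball, and $r\ge p$.

For the reverse inequality let $y=Ax$ with $\|x\|_p\le1$ and $y_1=1-\eta$. From $1-\eta\le\|x\|_1\le\|x\|_\infty^{1-p}$ we obtain an index $i$ with $|x_i|=1-O(\eta)$. Then $\sum_{j\ne i}|x_j|^p=O(\eta)$, and so $y=x_iv_i+O(\eta^{1/p})$. For small $\eta$ this forces $|a_i|=1$, hence $b_i=0$ and $y_2=O(\eta^{1/p})$. But $K$ contains such points with $y_2\sim(r\eta)^{1/r}$. Therefore $r=p$.

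For $\omega$ as in (9), equality now holds throughout
$$1=\Big\|\sum_i\omega_iv_i\Big\|_p^p\le\sum_i|\omega_i|^p\|v_i\|_p^p\le1.$$
So the columns with $\omega_i\ne0$ have norm one and disjoint supports. We exclude the finitely many rays on which $(\sigma^\kappa,\tau^\kappa)$ is a column up to sign. Then $\omega$ has exactly two nonzero entries, with columns $\pm(1,0)$ and $\pm(0,1)$.

In both cases we change the signs of columns so that only $(1,1)$, respectively $(1,0)$ and $(0,1)$, occur in the maximizers. There is a finite number $m$ of maximizers, and they differ by permutations of equal columns. Fix one of them, $x^*$, with support $I$, and write
$$Z=V+W,\qquad V=\sum_{i\in I}G_iv_i,\qquad W=\sum_{i\notin I}G_iv_i.$$
Let $\mu(s)=E(G_1)_+^s$, a constant multiple of $p^{s/p}\Gamma(\frac{s+1}p)$. Then $M_0(s,t)=E[(V_1)_+^s(V_2)_+^t]$ equals $\mu(u)$ if $\kappa=0$ and $\mu(s)\mu(t)$ if $\kappa>0$. By Stirling's formula, $\mu(Ns-j)/\mu(Ns)\sim(Ns)^{-j/p}$.

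*An expansion.* Put $\varepsilon=N^{1-1/p}$, which tends to zero. We claim that, for fixed $(s,t)$,
$$\frac{M(Ns,Nt)}{m\,M_0(Ns,Nt)}=\sum_{j+l\le4}\binom{Ns}j\binom{Nt}l\frac{M_0(Ns-j,Nt-l)}{M_0(Ns,Nt)}\,E[W_1^jW_2^l]+O(\varepsilon^5).\tag{11}$$
The term with index $(j,l)$ is $O(\varepsilon^{j+l})$.

To prove (11), fix a small $\delta>0$. Let $\mathcal E'$ be the event that $|N^{-1/p}G_i-x_i^*|\le\delta$ for all $i\in I$, and $\mathcal E''$ the event that $|G_i|\le\delta N^{1/p}$ for all $i\notin I$. The integral (8) concentrates exponentially near the maximizers, so
$$M(Ns,Nt)=m\,E\big[Z_1^{Ns}Z_2^{Nt};\,\mathcal E'\cap\mathcal E''\big]\,\big(1+O(e^{-cN})\big).$$
On $\mathcal E'\cap\mathcal E''$, both $V_1$ and $V_2$ are of order $N^{1/p}$, and $|W_1/V_1|,|W_2/V_2|\le\frac12$. For large $N$, Taylor's formula gives there
$$\Big|\Big(1+\frac{W_1}{V_1}\Big)^{Ns}\Big(1+\frac{W_2}{V_2}\Big)^{Nt}-\sum_{j+l\le4}\binom{Ns}j\binom{Nt}l\frac{W_1^jW_2^l}{V_1^jV_2^l}\Big|\le C\varepsilon^5|W|^5e^{C\varepsilon|W|},$$
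with $C$ independent of $N$ and of small $\delta$.

On $\mathcal E''$ we have $\varepsilon|G_i|\le\delta^{1-p}|G_i|^p$ for $i\notin I$. Hence $E[|W|^5e^{C\varepsilon|W|};\mathcal E'']$ stays bounded if $\delta$ is small enough. Multiply the Taylor estimate by $V_1^{Ns}V_2^{Nt}$ and integrate, using the independence of the coordinates inside and outside $I$. Removing the restriction $\mathcal E''$ changes the moments of $W$ by $O(e^{-cN})$. Removing $\mathcal E'$ changes the gamma integrals $M_0(Ns-j,Nt-l)$ by a factor $1+O(e^{-cN})$. This proves (11).

*The case $\kappa=0$ is impossible.* Since $W$ is centered, (11) gives
$$M(Ns,Nt)=m\,\mu(Nu)\big(1+\varepsilon^2f+o(\varepsilon^2)\big),\qquad f=\tfrac12u^{-2/p}E(sW_1+tW_2)^2.$$
So $\mathcal Df=0$ by (4) and (5). On the other hand,
$$(\partial_s-\partial_t)\mathcal Df=E(W_1-W_2)^2\;\partial_s\partial_t\,u^{-2/p}\ne0,$$
because $W_1-W_2=Z_1-Z_2$ and $A$ has rank two.

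*The case $\kappa>0$.* The characteristic functions of $Z$ and $V$ are even in each variable. Near the origin the same is then true for $W$, so $E[W_1^jW_2^l]=0$ unless $j$ and $l$ are both even. Let $\varphi_N(s)$ be the sum of the terms with $l=0$ in (11), and $\psi_N(t)$ the sum of those with $j=0$. With $\gamma=2-2/p<0$ we obtain
$$M(Ns,Nt)=m\,\mu(Ns)\varphi_N(s)\,\mu(Nt)\psi_N(t)\Big(1+\tfrac14\varepsilon^4(st)^\gamma\operatorname{Cov}(W_1^2,W_2^2)+o(\varepsilon^4)\Big).$$
The function $\mathcal D(st)^\gamma=\gamma^2(\gamma-1)(st)^{\gamma-2}(t-s)$ is not identically zero. By (4) and (5) the covariance must vanish. As $EW_1W_2=0$, this means
$$\big(EG_1^4-3(EG_1^2)^2\big)\sum_ia_i^2b_i^2=0.$$
The density of $G_1$ is a completely monotone function of $x^2$. By Bernstein's theorem, $G_1$ is a scale mixture of centered normal variables, and it is not itself normal. The first factor is therefore positive, and the pair is disjoint.

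**Step 6: For $p=1$ the pair is disjoint or balanced.** Now $K=\operatorname{conv}\{\pm v_i\}$ is a polygon, and near the origin
$$Ee^{sZ_1+tZ_2}=\prod_i\big(1-(a_is+b_it)^2\big)^{-1}.\tag{12}$$

*Suppose that $K$ is the square.* Let $k\ge1$ be the number of columns equal to $\pm(1,1)$, and let $I'$ index the other columns. Write $Z=(V,V)+W$ with $W=\sum_{i\in I'}G_iv_i$. The variable $V$ is a sum of $k$ independent Laplace variables. Its density $g(x)$ is $e^{-|x|}$ times a polynomial of degree $k-1$ in $|x|$.

Put $\zeta=\sigma W_1+\tau W_2$. Since $|\sigma a_i+\tau b_i|<1$ for $i\in I'$, we have $Ee^{\lambda|\zeta|}<\infty$ for some $\lambda>1$. The substitution $z=V+\zeta$ gives
$$M(Ns,Nt)=E\int_0^\infty z^{Nu}\,\theta_N(z)\,g(z-\zeta)\,dz,$$
$$\theta_N(z)=\Big(1+\frac{\tau(W_1-W_2)}z\Big)_+^{Ns}\Big(1-\frac{\sigma(W_1-W_2)}z\Big)_+^{Nt}.$$
By the weighted arithmetic–geometric mean inequality, $\theta_N\le1$. So the range $z<1$ contributes at most $1$. For $z\ge1$, the quantity $z^{1-k}e^zg(z-\zeta)$ is at most $C(1+|\zeta|)^{k-1}e^\zeta$, and it tends to $c_0e^\zeta$ as $z\to\infty$, where $c_0>0$ depends only on $k$. Moreover, $\theta_N(z)\to1$ when $z/N\to u$, because $s\tau=t\sigma$.

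Under the gamma density of shape $Nu+k$, the ratio $z/N$ tends to $u$ in probability. Dominated convergence therefore yields
$$M(Ns,Nt)\sim c_0\,\Gamma(Nu+k)\,Ee^\zeta=c_0\,\Gamma(Nu+k)\prod_{i\in I'}\big(1-(\sigma a_i+\tau b_i)^2\big)^{-1}.$$
By (3) and (6), the polynomial $\prod_{i\in I'}\big(1-(\sigma a_i+(1-\sigma)b_i)^2\big)$ has the form $C\sigma^\alpha(1-\sigma)^\beta$. It has no roots other than $0$ and $1$. If $a_i\ne b_i$, the affine function $\sigma a_i+(1-\sigma)b_i$ must thus take the values $1$ and $-1$ at these two points, so $v_i=\pm(1,-1)$.

Replacing $b$ by $-b$ shows in the same way that $a_i\ne-b_i$ implies $v_i=\pm(1,1)$. Every nonzero column is therefore of one of these two kinds. Since $a\cdot b=0$, the pair is balanced.

*Suppose that $K$ is the diamond.* Change signs so that all $a_i\ge0$. Then $\max_ia_i=1$, and $a_i=1$ implies $b_i=0$. Let
$$c_l(j)=\frac{4M(2j,2l)}{(2j)!\,(2l)!}>0$$
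be the coefficient of $s^{2j}t^{2l}$ in (12). Equation (2) with $h=2$ says that the ratio $c_{l+2}(j)c_l(j+1)/\big(c_{l+1}(j)c_{l+1}(j+1)\big)$ is the same for $j$ and $j+1$. Hence there are constants $\gamma_l>0$ with
$$c_{l+2}(j)\,c_l(j+1)=\gamma_l\,c_{l+1}(j)\,c_{l+1}(j+1).\tag{13}$$

The coefficient of $t^{2l}$ in (12) is an even rational function of $s$. By partial fractions,
$$c_l(j)=\sum_\alpha P_{l,\alpha}(j)\,\alpha^{2j}\qquad\text{for large }j.$$
Here $\alpha$ runs over the distinct positive values of the $a_i$. The degree of the polynomial $P_{l,\alpha}$ is one less than the order of the pole at $1/\alpha$, and $P_{l,\alpha}=0$ if there is no pole.

Fix $\lambda>0$ and give the sequence $j^d\alpha^{2j}$ the weight $d+\lambda\log\alpha$. These sequences, for $d\geq 0$ and $\alpha>0$, are linearly independent on large $j$. For a nonzero linear combination $c$, let $w(c)$ be the largest weight that occurs in it. The shift $j\mapsto j+1$ preserves $w$. Also $w(cc')=w(c)+w(c')$: in each factor choose, among the terms of largest weight, the one with largest $d$; the product of these two terms cannot cancel. So (13) shows that $w(c_l)$ is an affine function of $l$.

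Let $m_\alpha=\#\{i:a_i=\alpha\}$. The factors of (12) with $a_i=1$ do not involve $t$, so $\deg P_{1,1}\le\deg P_{0,1}=m_1-1$. For sufficiently large $\lambda$ this gives $w(c_1)\le w(c_0)$. Hence $w(c_l)$ is bounded above in $l$.

Suppose that some column has $a_i=\alpha>0$ and $b_i\ne0$. The linear factors of (12) that are singular at $(1/\alpha,0)$ contribute
$$\prod_{i:\,a_i=\alpha}(1-\alpha s-b_it)^{-1}=\sum_{d\ge0}h_d\,t^d\,(1-\alpha s)^{-m_\alpha-d},$$
where $h_d$ is the complete homogeneous symmetric polynomial in these $b_i$. We have $h_{2l}>0$ [Hunter(1977)]; indeed $(2l)!\,h_{2l}=E(\sum b_iE_i)^{2l}$ for independent standard exponential variables $E_i$. The other factors are regular and nonzero at $(1/\alpha,0)$. Thus $\deg P_{l,\alpha}=m_\alpha+2l-1$, and $w(c_l)\to\infty$. This contradiction shows that the pair is disjoint.

**Step 7: For $p=\infty$ the pair is disjoint or balanced of order $1$.** Now $K=\sum_i[-v_i,v_i]$ is a polygon, and every column is parallel to one of its edges. If $K$ is the square, the pair is disjoint.

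If $K$ is the diamond, every column is parallel to $(1,1)$ or to $(1,-1)$. Then $V=Z_1+Z_2$ and $W=Z_1-Z_2$ are independent. They have the same even density $g$, because $Z$ is unconditional. Let $k$ be the number of columns parallel to $(1,1)$. Then $g$ is a convolution of $k$ uniform densities and has support $[-1,1]$. It is bounded, positive and continuous on $(-1,1)$, and piecewise polynomial of degree at most $k-1$. Just below $1$ it is a multiple of $(1-x)^{k-1}$. This last property shows that there are also $k$ columns parallel to $(1,-1)$.

The substitution $Z=(z\theta,z(1-\theta))$ gives
$$M(Ns,Nt)=2\int_0^1\!\!\int_0^1z^{Nu+1}g(z)\,\theta^{Ns}(1-\theta)^{Nt}\,g\big(z(2\theta-1)\big)\,dz\,d\theta.$$
Let $\Lambda_N$ be the same expression without the last factor of the integrand. It is a beta function times a function of $u$, so $\Lambda_N\in\mathcal H$. Its normalized integrand concentrates at $(z,\theta)=(1,\sigma)$. Hence
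$$M(Ns,Nt)=\Lambda_N\cdot\big(g(\sigma-\tau)+o(1)\big).$$
By (3) and (6), $g(x)=C(1+x)^\alpha(1-x)^\beta$. The behavior at $\pm1$ gives $\alpha=\beta=k-1$. Comparing degrees yields $2k-2\le k-1$, so $k=1$.

**Step 8: Sufficiency.** We may take $c=1$. Case (i) is immediate.

In case (iii) we may assume $Y=(X_1+X_2,X_1-X_2)$. The density of $(X_1,X_2)$ is
$$\int_{\max(|x_1|,|x_2|)}^\infty\frac1{4t^2}\cdot\frac{t^2e^{-t}}2\,dt=\frac18\,e^{-|x_1+x_2|/2}\,e^{-|x_1-x_2|/2}.$$
So $Y_1$ and $Y_2$ are independent Laplace variables.

In case (ii), normalize the nonzero columns to $\pm(1,1)$ and $\pm(1,-1)$, and let $(x)_m$ denote the rising factorial. We use the following formulas for the Gegenbauer polynomials [Szegő(1975), (4.7.23), (4.7.1), (4.3.2)]:
$$(1-2xz+z^2)^{-k}=\sum_{m\ge0}C_m^{(k)}(x)z^m,$$
$$C_m^{(k)}(x)=\sum_{j+l=m}\frac{(2k)_m\,(k+\frac12)_m}{j!\,l!\,(k+\frac12)_j\,(k+\frac12)_l}\Big(\frac{x+1}2\Big)^j\Big(\frac{x-1}2\Big)^l.$$
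With $z=s^2-t^2$ and $xz=s^2+t^2$, equation (12) becomes
$$Ee^{sZ_1+tZ_2}=\big(1-2(s^2+t^2)+(s^2-t^2)^2\big)^{-k}=\sum_{j,l\ge0}\frac{(2k)_{j+l}\,(k+\frac12)_{j+l}}{j!\,l!\,(k+\frac12)_j\,(k+\frac12)_l}\,s^{2j}t^{2l}.$$
For $R=\sqrt B$ and $n\in\{2k,2k+1\}$ we have
$$ER^{2m}=\frac{(n-k)_m}{(2k)_m},\qquad ES^{2m}=(n)_{2m}=4^m(k+\tfrac12)_m(n-k)_m.$$
Passing from $Z$ to the bounded vector $Y$ multiplies the terms of total degree $2m$ by $ER^{2m}/ES^{2m}$. Therefore
$$Ee^{sY_1+tY_2}=\sum_{j\ge0}\frac{(s^2/4)^j}{j!\,(k+\frac12)_j}\cdot\sum_{l\ge0}\frac{(t^2/4)^l}{l!\,(k+\frac12)_l}.$$
So $Y_1$ and $Y_2$ are independent, each with density proportional to $(1-y^2)^{k-1}$ on $[-1,1]$. As an identity between series, this factorization is a case of Bateman's expansion for a product of two Bessel functions [Watson(1944), §11.6].

**Step 9: The radial distribution.** Suppose that the same pair $(a,b)$ gives independent forms for both $RU$ and $R_0U$, where $R,R_0>0$ and $ER_0^u$ has no zeros on the imaginary axis. Equation (1) can be written as
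$$\chi(s+t)M(s,t)=4\chi(s)\chi(t)M(s,0)M(0,t),$$
and it holds for both radial distributions. Hence $\rho(u)=ER^u/ER_0^u$ satisfies $\rho(s+t)=\rho(s)\rho(t)$ wherever $M(s,t)\ne0$. This set is dense in $(i\mathbb R)^2$ by analyticity, so by continuity the relation holds for all imaginary $s,t$. Since $\rho(0)=1$ and $\rho(-u)=\overline{\rho(u)}$, we get $\rho(u)=c^u$ for some $c>0$. That is, $R\overset d=cR_0$.

The radial variables $S$, $\sqrt B$ and $TS$ of cases (i)–(iii) can all serve as $R_0$, because their imaginary moments are quotients of gamma functions up to exponential factors. Together with Steps 1–8 this proves the theorem, once we exclude balanced pairs of order $k$ for $p=1$ and $n\ge2k+2$.

In that case, the $2k$ coordinates of $X$ with nonzero columns form an $L_1$-spherically symmetric vector. Its radial variable is $RB'$, where $B'\sim\mathrm{Beta}(2k,n-2k)$ is independent of $R$. By the result in dimension $2k$, we have $(RB')^2\sim\mathrm{Beta}(k,k)$ after scaling. Comparing the two expressions for the density of $RB'$ gives
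$$E\big[R^{-2k}(1-x/R)_+^{\,n-2k-1}\big]=C\,(1-x^2)_+^{k-1}\qquad\text{for almost all }x>0.$$
The left side is convex in $x$, since $n-2k-1\ge1$. The right side has a jump if $k=1$, and is strictly concave near $0$ if $k\ge2$. This is impossible. $\square$

## 3 Discussion

The pair of the first two coordinate vectors is not balanced, so Theorem 1 contains the characterization of [Sinz et al.(2009)]. For $p\notin\{1,\infty\}$ it says considerably more. If a nonzero $L_p$-spherically symmetric vector is not $p$-generalized normal, then every two of its nonzero linear forms are dependent. In particular, no linear map splits it into two independent nontrivial blocks of any sizes.

With three forms the exceptions disappear. *For every $0<p\le\infty$, a nonzero $L_p$-spherically symmetric vector with three mutually independent nonzero linear forms is $p$-generalized normal.* To see this, let $a,b,b'$ be the coefficient vectors, which are orthogonal by Step 1. If $X$ were not $p$-generalized normal, the pairs $(a,b')$ and $(a,b+\lambda b')$ would be balanced for every $\lambda$. The two vectors of a balanced pair have the same support. But a suitable $\lambda$ removes a coordinate from the support of $b+\lambda b'$.

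This determines which $L_p$-spherically symmetric distributions are models for Independent Component Analysis [Comon(1994)]. Let $X$ be as in Theorem 1, and suppose that $QX$ has independent components for an invertible matrix $Q$. If $n\ge3$, then $X$ is $p$-generalized normal, and for $p\ne2$ the matrix $Q$ is a scaled permutation. If $n=2$, the only further distributions are, up to scale, the uniform distribution on the diamond and the density $\frac18e^{-\|x\|_\infty}$. In every other case a factorizing transformation, such as the radial one in [Sinz et al.(2009)], must be nonlinear.

Finally, pairwise and mutual independence can differ in this class, and the theorem shows exactly when. Let $n\ge3$ and let $X$ be as in Theorem 1 but not $p$-generalized normal. *Then $X$ has $n$ pairwise independent nonzero linear forms if and only if $p=1$, $X$ has the distribution in (ii), and a Hadamard matrix of order $n$ exists.* Indeed, the $n$ coefficient vectors are pairwise balanced, so they are orthogonal and have a common support. This support must be all of $\{1,\dots,n\}$, which excludes (iii) and makes the vectors multiples of the rows of a Hadamard matrix. Conversely, any two rows of a Hadamard matrix are balanced of order $n/2$. Thus, for $n\ge4$, a Hadamard matrix maps the density proportional to $(1-\|x\|_1^2)_+^{n/2-1}$ to one whose coordinates are pairwise independent, while no three of them are mutually independent.

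## References

[Comon(1994)] Comon, P., 1994. Independent component analysis, a new concept? Signal Processing 36 (3), 287–314.

[Darmois(1953)] Darmois, G., 1953. Analyse générale des liaisons stochastiques. Revue de l'Institut International de Statistique 21, 2–8.

[Goodman and Kotz(1973)] Goodman, I., Kotz, S., 1973. Multivariate θ-generalized normal distributions. Journal of Multivariate Analysis 3, 204–219.

[Gupta and Song(1997)] Gupta, A., Song, D., 1997. $L_p$-norm spherical distribution. Journal of Statistical Planning and Inference 60, 241–260.

[Hunter(1977)] Hunter, D. B., 1977. The positive-definiteness of the complete symmetric functions of even order. Mathematical Proceedings of the Cambridge Philosophical Society 82, 255–258.

[James(1979)] James, I. R., 1979. Characterization of a family of distributions by the independence of size and shape variables. Annals of Statistics 7 (4), 869–881.

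[Kac(1939)] Kac, M., 1939. On a characterization of the normal distribution. American Journal of Mathematics 61 (3), 726–728.

[Kagan et al.(1973)] Kagan, A. M., Linnik, Yu. V., Rao, C. R., 1973. Characterization Problems in Mathematical Statistics. Wiley.

[Lukacs(1955)] Lukacs, E., 1955. A characterization of the gamma distribution. Annals of Mathematical Statistics 26, 319–324.

[Mosimann(1970)] Mosimann, J. E., 1970. Size allometry: size and shape variables with characterizations of the lognormal and generalized gamma distributions. Journal of the American Statistical Association 65, 930–945.

[Osiewalski and Steel(1993)] Osiewalski, J., Steel, M., 1993. Robust Bayesian inference in $l_q$-spherical models. Biometrika 80, 456–460.

[Sinz and Bethge(2010)] Sinz, F., Bethge, M., 2010. $L_p$-nested symmetric distributions. Journal of Machine Learning Research 11, 3409–3451.

[Sinz et al.(2009)] Sinz, F., Gerwinn, S., Bethge, M., 2009. Characterization of the $p$-generalized normal distribution. Journal of Multivariate Analysis 100 (5), 817–820.

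[Skitovich(1954)] Skitovich, V. P., 1954. Linear forms of independent random variables and the normal distribution law. Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 18, 185–200.

[Szegő(1975)] Szegő, G., 1975. Orthogonal Polynomials, 4th Edition. American Mathematical Society.

[Watson(1944)] Watson, G. N., 1944. A Treatise on the Theory of Bessel Functions, 2nd Edition. Cambridge University Press.
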